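\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}{Example}[section]

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\d{\mathrm d}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\diag{\mathrm{diag}}
\def\S{\mathcal S}
\def\one{\mathbf 1}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Moment decay of regime-switching diffusion processes\\ with time- and state-dependent switching rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a diffusion with $N$ regimes and a common Lyapunov function which decays at a rate $c_i(t)$, of either sign, in regime $i$. The switching rates may depend on time and position. They lie between time-dependent bounds, which may vanish or blow up at different speeds. Assume that the lower bounds form an irreducible matrix, and that the bounds and the $c_i$ are regular, for instance logarithmico-exponential functions. We prove that the $p$-th moment is at most
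$C\big(1+\int_0^t(\lambda-\min_ic_i)\big)^{N-1}\exp\big(-\int_0^t\lambda\big)$,
where $\lambda(t)$ is the worst principal eigenvalue of the system frozen at time $t$. Over this class of systems, neither the exponential factor nor the power $N-1$ can be improved. For position-independent power-law coefficients with $tc_i(t)$ bounded below and $t\lambda(t)$ bounded, we find the exact asymptotics $Kt^{-\gamma}(\log t)^{k-1}$ of the optimal bound. These results extend and sharpen a theorem of Li and Shao for two regimes and constant rates. They also give a stabilizing feedback with logarithmic expected observation time for systems of polynomial growth.
\end{abstract}

\section{Introduction}

We ask how fast the moments of a regime-switching diffusion decay when its coefficients and its switching mechanism both change with time. For time-homogeneous systems, exponential stability is governed by a principal eigenvalue which combines the switching rates with the decay rates of the individual regimes; see \cite{BGM,MY,SX,YZ}. Coefficients that fade with time lead to slower decay, often polynomial. On that scale an error of order $\log t$ in the exponent already changes the answer.

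The process $(X_t,\La_t)$ takes values in $\R^d\times\S$, where $\S=\{1,\ldots,N\}$ and $N\ge2$. Its first component solves
\begin{equation}\label{sde}
\d X_t=b(t,X_t,\La_t)\d t+\sigma(t,X_t,\La_t)\d B_t,
\end{equation}
and $\La_t$ jumps from $i$ to $j\ne i$ with intensity $q_{ij}(t,X_t)$. We put $q_{ii}=-\sum_{j\ne i}q_{ij}$. Let $L^{(i)}_t$ be the space-time generator of the diffusion in regime $i$. The basic hypothesis is that some $\rho\in C^{1,2}(\R^+\times\R^d)$ and $p>0$ satisfy
\begin{equation}\label{lyap}
\rho(t,x)\ge|x|^p,\qquad L^{(i)}_t\rho(t,x)\le-c_i(t)\rho(t,x),\quad i\in\S.
\end{equation}

Li and Shao \cite[Theorem 2.4]{LS} treated $N=2$, constant rates and $(c_1,c_2)=(\theta\psi,\psi)$. Here $0\le\theta<1$, and $\psi\in C^1$ decreases to zero and is not integrable. They proved
\begin{equation}\label{LS}
\limsup_{t\to\infty}\frac{\log\E|X_t|^p}{\int_0^t\psi(s)\d s}\le-\frac{q_{12}+\theta q_{21}}{q_{12}+q_{21}}.
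\end{equation}
For larger $N$ they obtained a bound by merging the regimes into two groups. They also showed that, for constant irreducible rates and $c_i\ge0$, one exponentially stable regime forces exponential decay \cite[Theorem 2.7]{LS}. Later Lyapunov criteria for time-varying switching systems \cite{LY,ZL} give sufficient conditions for stability. The results of \cite{LaS,NY,Sh} on state-dependent switching concern time-homogeneous systems. In discrete time, Durmus et al.\ \cite{DMN} bound moments of matrix products with decreasing step sizes, for a homogeneous chain and with a non-optimal exponent.

The difficulty is already visible in the scalar equation
\begin{equation}\label{lin}
\d X_t=-\tfrac12\big(c_{\La_t}(t)+a_{\La_t}(t)^2\big)X_t\d t+a_{\La_t}(t)X_t\d B_t,
\end{equation}
where $(\La_t)$ is a Markov chain independent of $(B_t)$ with $Q$-matrix $Q(t)$, and all coefficients are continuous. It satisfies \eqref{lyap} with equality for $\rho=x^2$ and $p=2$. The row vector $\mu_j(t)=\E[X_t^2;\La_t=j]$ solves
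\begin{equation}\label{ode}
\mu'(t)=-\mu(t)A(t),\qquad A(t)=\diag(c_1(t),\ldots,c_N(t))-Q(t).
\end{equation}
Let $\lambda(t)$ be the smallest real eigenvalue of $A(t)$. It is natural to compare $\E X_t^2$ with $\exp(-\int_0^t\lambda)$. Freezing time in this way is classical for slowly varying systems \cite{De}; for systems with the sign pattern of \eqref{ode}, see \cite{BLSS}. It is also classical when $A(t)$ converges, with bounded variation, to a matrix whose principal eigenvalue is simple \cite{Le}. In particular, constant rates can be handled by Levinson's method. If the entries are sums of rational powers of $t$, the general form of the solutions is known \cite{Wa}, but the exponents come from a reduction algorithm. We are mainly interested in rates on several time scales, where the spectral gap may close and the eigenvectors may degenerate.

In the following examples, $X_t$ solves \eqref{lin} and the rates not listed are zero.

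\begin{exam}\label{ex1}
Let $c_1=1$, $c_2=(1+t)^{-1}$, $q_{12}=1$ and $q_{21}=a(1+t)^{-\alpha}$ with $a>0$. For $\alpha=0$ the decay is exponential by \cite{LS}. What happens for $\alpha>0$, when visits to the first regime become rare?
\end{exam}

\begin{exam}\label{ex2}
Let $(c_1,c_2,c_3)=(1,1,\theta)/(1+t)$ with $\theta>0$, and
\[
q_{12}=q_{23}=(1+t)^{-1/2},\qquad q_{21}=1,\qquad q_{31}=(1+t)^{-2}.
\]
The right side of \eqref{LS} is a stationary average. Here the stationary law of $Q(t)$ concentrates on the third regime. Does $\E X_t^2$ therefore decay like $t^{-\theta}$?
\end{exam}

Set $\Gamma(t)=\int_0^t\lambda$ and $D(t)=\int_0^t(\lambda-\min_ic_i)$. Suppose that $Q(t)$ is irreducible and that the coefficients are regular in the sense of Definition \ref{regular}. This covers logarithmico-exponential coefficients, and also the setting of \eqref{LS}. Theorem \ref{main} shows that, for \eqref{lin} with $X_0=1$,
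\begin{equation}\label{two}
C^{-1}e^{-\Gamma(t)}\le\E X_t^2\le C\,(1+D(t))^{N-1}e^{-\Gamma(t)}.
\end{equation}
The upper bound holds for the $p$-th moment of every system satisfying \eqref{lyap}. It extends to position-dependent rates lying between regular bounds, the lower ones irreducible, if $\lambda(t)$ is minimized between these bounds. Since $D(t)\le\int_0^t(\max_ic_i-\min_ic_i)$, the correction is controlled whatever the switching rates are. When $c_i=O(1/t)$, it is at most a power of $\log t$. We know of no earlier estimate of this kind.

Theorem \ref{exact} gives exact asymptotics for power-law coefficients in the polynomial regime. The two theorems answer the questions above. In Example \ref{ex1} the decay is stretched exponential for $0<\alpha<1$, of order $t^{-1-a/2}$ for $\alpha=1$, and of order $t^{-1}$ for $\alpha>1$. In Example \ref{ex2} it is of order $t^{-\min\{\theta,2\}}$, with an extra factor $\log t$ when $\theta=2$.

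As in \cite{LS}, we use Lyapunov functions of the form $v_i(t)\rho(t,x)$. The obvious choice of $v(t)$ is the principal eigenvector of $A(t)$, but its coordinates can be very unequal. In Example \ref{ex2} with $\theta=3$, this choice loses a factor $t$. The new ingredient is Lemma \ref{compress}. It shrinks each ratio between consecutive coordinates to at most $1/\veps$, and costs only $\veps D(t)$ in the exponent.

Section 2 begins with this lemma and a general moment inequality, which needs neither regular coefficients nor a common Lyapunov function. We then prove Theorems \ref{main} and \ref{exact}. We show that the power $N-1$ is optimal, and that regularity cannot be replaced by monotonicity of the coefficients. The section closes with an application to feedback control.

\section{Decay rates of regime-switching diffusion processes}

The functions $b$, $\sigma$ and $q_{ij}$ are assumed measurable and locally bounded. The results apply to any global solution, the jump intensities being taken in a filtration for which $(B_t)$ is a Brownian motion. For existence, see \cite{MY,YZ}. We write $\E_{s,x,i}$ for a solution with $(X_s,\La_s)=(x,i)$, and $\one$ for the column vector of ones. Recall that
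\[
L^{(i)}_tf=\partial_tf+\langle b(t,x,i),\nabla f\rangle+\tfrac12\mathrm{tr}\big(\sigma\sigma^*(t,x,i)\nabla^2f\big).
\]

For the moment, let $\rho(t,x,i)\ge0$ be a $C^{1,2}$ function which may depend on the regime. Put $\rho_t=\rho(t,X_t,\La_t)$ and, for a fixed vector $w\in\R^N$,
\[
\mathscr G_t[w](x,i)=w_iL_t^{(i)}\rho(t,x,i)+\sum_{j\in\S}q_{ij}(t,x)w_j\rho(t,x,j).
\]
This expression is linear in $w$ and nondecreasing in $w_j$ for $j\ne i$. Now let $w(t)\ge0$ be continuous and locally of bounded variation. Apply It\^o's formula to each process $\rho_t1_{\{\La_t=j\}}$ and integrate by parts against $w_j$. This gives
\begin{equation}\label{ito}
\d\big(w_{\La_t}(t)\rho_t\big)=\mathscr G_t[w(t)](X_t,\La_t)\d t+\sum_j\rho_t1_{\{\La_t=j\}}\d w_j(t)+\d M_t
\end{equation}
with a local martingale $M$. If $\E\rho_s<\infty$ and the first two terms on the right have a nonpositive sum, then $w_{\La_t}(t)\rho_t$, $t\ge s$, is a supermartingale by Fatou's lemma.

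\begin{defn}\label{dips}
Let $I$ be $[s,T]$ or $[s,\infty)$, and let $h:I\to(0,\infty)^N$ be continuous. Order its coordinates as $h_{(1)}(t)\ge\cdots\ge h_{(N)}(t)$, and set $r_k=h_{(k+1)}/h_{(k)}$ for $1\le k<N$. Let $n_k$ be the supremum, over $y\in(0,1)$, of the number of connected components of $\{t\in I:r_k(t)<y\}$. The oscillation number of $h$ on $I$ is $n=n_1+\cdots+n_{N-1}$.
\end{defn}

If every $r_k$ is monotone, then $n\le N-1$, however quickly the ratios move.

\begin{lem}\label{compress}
Let $h$ have finite oscillation number on $I$, and let $0<\veps\le1$. There are continuous nonincreasing functions $v_1,\ldots,v_N$ on $I$ such that, for all $i,j\in\S$ and $t\in I$,
\begin{gather}
\frac{v_j(t)}{v_i(t)}\le\veps+(1-\veps)\frac{h_j(t)}{h_i(t)},\label{key}\\
\prod_{k=1}^{N-1}\max\{\veps,\inf_Ir_k\}^{n_k}\le v_i(t)\le1.\label{size}
\end{gather}
\end{lem}

\begin{proof}
Put $f(r)=\veps+(1-\veps)r$ and $g_k=-\log f(r_k)\ge0$. Let $G_k(t)$ be $g_k(s)$ plus the positive variation of $g_k$ on $[s,t]$. For a partition $s=u_0<\cdots<u_l=t$,
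\begin{align*}
&g_k(s)+\sum_a\big(g_k(u_{a+1})-g_k(u_a)\big)^+\\
&\qquad=\int_0^\infty\Big(1_{\{g_k(s)>y\}}+\sum_a1_{\{g_k(u_a)\le y<g_k(u_{a+1})\}}\Big)\d y.
\end{align*}
The nonzero terms of the integrand correspond to distinct components of $\{g_k>y\}$, which is a sublevel set of $r_k$. Also $f(r)\ge\max\{\veps,r\}$ for $r\le1$. Hence
\begin{equation}\label{G}
g_k\le G_k\le n_k\sup_Ig_k\le-n_k\log\max\{\veps,\inf_Ir_k\}.
\end{equation}
In particular $G_k$ is finite, and it is continuous because $g_k$ is. Define
\[
F_{ik}=g_k1_{\{h_i\ge h_{(k)}\}},\qquad v_i=\exp\sum_{k=1}^{N-1}(F_{ik}-G_k).
\]
Then \eqref{size} follows from \eqref{G}.

On the set $\{g_k>0\}$ we have $h_{(k)}>h_{(k+1)}$, and no coordinate lies strictly between these two values. So the indicator in $F_{ik}$ is locally constant there, and $F_{ik}$ is continuous on $I$. Let $u<t$. If $g_k>0$ on $[u,t]$, then $F_{ik}(t)-F_{ik}(u)$ equals $0$ or $g_k(t)-g_k(u)$. If $g_k(u')=0$ for some $u'\in[u,t]$, this increment is at most $g_k(t)-g_k(u')$. In either case it is at most $G_k(t)-G_k(u)$. Thus $v_i$ is nonincreasing.

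To prove \eqref{key}, fix $t$ and relabel the states so that $h_1\ge\cdots\ge h_N$. Since $g_k=0$ at a tie, $v_{k+1}/v_k=f(r_k)$. We use the identity
\[
f(xy)-f(x)f(y)=\veps(1-\veps)(1-x)(1-y).
\]
It shows that $f(x)f(y)\le f(xy)$ when $x$ and $y$ are on the same side of $1$, and that $1/f(x)\le f(1/x)$. For $i<j$ we conclude that
\[
\frac{v_j}{v_i}=\prod_{k=i}^{j-1}f(r_k)\le f\Big(\frac{h_j}{h_i}\Big),\qquad
\frac{v_i}{v_j}\le\prod_{k=i}^{j-1}f(1/r_k)\le f\Big(\frac{h_i}{h_j}\Big).\qedhere
\]
\end{proof}

The next result is the general inequality. No time derivative of $h$ occurs in its hypotheses.

\begin{prop}\label{general}
Let $\rho(t,x,i)\ge|x|^p$, let $m\le\lambda$ be continuous functions on $I$, and let $h$ have oscillation number $n<\infty$ on $I$. Assume that on $I\times\R^d\times\S$
\begin{equation}\label{frozen}
\mathscr G_t[\one](x,i)\le-m(t)\rho(t,x,i),\qquad
\mathscr G_t[h(t)](x,i)\le-\lambda(t)h_i(t)\rho(t,x,i).
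\end{equation}
Set
\begin{equation}\label{GD}
\Gamma(s,t)=\int_s^t\lambda(u)\d u,\qquad D(s,t)=\int_s^t(\lambda(u)-m(u))\d u.
\end{equation}
If $\E\rho_s<\infty$, then for every $t\in I$
\begin{equation}\label{gen}
\begin{split}
\E|X_t|^p&\le e^{1-\Gamma(s,t)}\,\E\rho_s\prod_{k=1}^{N-1}\min\{1+D(s,t),\sup_Ir_k^{-1}\}^{n_k}\\
&\le(1+D(s,t))^n\,e^{1-\Gamma(s,t)}\,\E\rho_s.
\end{split}
\end{equation}
If moreover $I=[s,\infty)$, then $|X_t|^p=O\big((1+D(s,t))^{n+1}e^{-\Gamma(s,t)}\big)$ almost surely.
\end{prop}

\begin{proof}
Take $v$ from Lemma \ref{compress}, and fix $t$ and $i$. By \eqref{key}, the vector $v$ is bounded above by $\veps v_i\one+(1-\veps)(v_i/h_i)h$, with equality in the $i$-th coordinate. Therefore
\begin{align*}
\mathscr G_t[v(t)](x,i)&\le\veps v_i\,\mathscr G_t[\one](x,i)+(1-\veps)\frac{v_i}{h_i}\,\mathscr G_t[h(t)](x,i)\\
&\le-\big(\lambda-\veps(\lambda-m)\big)v_i\,\rho(t,x,i).
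\end{align*}
Since $\d v_j\le0$, formula \eqref{ito} shows that
$v_{\La_t}(t)\rho_t\,e^{\Gamma(s,t)-\veps D(s,t)}$
is a nonnegative supermartingale. For a given $t$, choose $\veps=1/(1+D(s,t))$ and apply \eqref{size}. This proves \eqref{gen}.

For the last assertion, let $\xi_l=\sup_{t\ge s}\rho_t\,e^{\Gamma(s,t)-2^{-l}D(s,t)}$ for $l\ge1$. The maximal inequality with $\veps=2^{-l}$ gives $\p(\xi_l>y)\le2^{ln}\E\rho_s/y$. By a union bound, $\xi=\sup_l2^{-l(n+1)}\xi_l$ is almost surely finite. Choosing $l$ with $2^{l-1}\le1+D(s,t)<2^l$, we get
$\rho_t\le\xi\,(2+2D(s,t))^{n+1}e^{1-\Gamma(s,t)}$.
\end{proof}

We now return to \eqref{lyap} and take for $h$ an eigenvector. Let $A$ be an irreducible matrix with nonpositive off-diagonal entries. By the Perron--Frobenius theorem, its eigenvalue of smallest real part, denoted $\lambda_0(A)$, is real and simple. The associated left and right eigenvectors are positive and, once normalized, continuous in $A$. If $A=\diag(c)-Q$, then multiplying $A\one=c$ by the left eigenvector gives
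\[
\min_ic_i\le\lambda_0(A)\le\max_ic_i.
\]

A \emph{Hardy field} is a field of germs at $+\infty$ of real functions which is closed under differentiation. Its elements are eventually of constant sign and eventually monotone. We need two classical facts \cite{Ha,Ro}.
\begin{itemize}
\item The logarithmico-exponential functions form a Hardy field. These are the functions built from constants and the identity by arithmetic operations, $\exp$ and $\log$.
\item Every Hardy field is contained in a real closed Hardy field.
\end{itemize}

\begin{defn}\label{regular}
A finite family $(f_a)$ of continuous functions on $\R^+$ is regular if
$f_a(t)=\omega(t)\hat f_a(\chi(t))$
for all large $t$. Here $\omega$ is positive and continuous, $\chi$ is continuous and nondecreasing with $\chi(t)\to\infty$, and the $\hat f_a$ lie in one Hardy field.
\end{defn}

Suppose that
\begin{equation}\label{box}
0\le\underline q_{ij}(t)\le q_{ij}(t,x)\le\overline q_{ij}(t),\qquad i\ne j.
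\end{equation}
Let $\mathcal Q(t)$ be the set of conservative $Q$-matrices whose off-diagonal entries lie between these bounds. Define
\[
\lambda(t)=\min_{Q\in\mathcal Q(t)}\lambda_0\big(\diag(c(t))-Q\big),\qquad m(t)=\min_ic_i(t),
\]
and let $\Gamma$ and $D$ be as in \eqref{GD}. For position-independent rates we take $\underline q=\overline q$. Our main result is the following.

\begin{thm}\label{main}
Assume \eqref{lyap} and \eqref{box}. Suppose that the family $(c_i,\underline q_{ij},\overline q_{ij})$ is regular and that $(\underline q_{ij}(t))$ is irreducible for every $t$. Then there is a constant $C$, depending only on this family, such that the following hold.
\begin{itemize}
\item[(i)] For all $0\le s\le t$, $x\in\R^d$ and $i\in\S$,
\begin{equation}\label{upper}
\E_{s,x,i}|X_t|^p\le C\rho(s,x)\,(1+D(s,t))^{N-1}e^{-\Gamma(s,t)}.
\end{equation}
Moreover, $|X_t|^p=O\big((1+D(s,t))^Ne^{-\Gamma(s,t)}\big)$ almost surely as $t\to\infty$.
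\item[(ii)] If all functions of the family are bounded and $(\liminf_{t\to\infty}\underline q_{ij}(t))$ is irreducible, the factor $(1+D(s,t))^{N-1}$ in \eqref{upper} can be omitted.
\item[(iii)] There is a continuous choice $Q^*(t)\in\mathcal Q(t)$ for which the solution of \eqref{lin} satisfies
\[
\E_{0,x,i}X_t^2\ge C^{-1}x^2e^{-\Gamma(0,t)},\qquad t\ge0,\ i\in\S.
\]
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: reduction to extreme rates.} A \emph{vertex} is a matrix function $\diag(c(t))-Q(t)$ in which each $q_{ij}$, $i\ne j$, is one of the two functions $\underline q_{ij}$, $\overline q_{ij}$. There are finitely many vertices, and all are irreducible. Fix $t$. Let $A^*$ be a vertex with the smallest principal eigenvalue $\lambda^*$ at time $t$, and let $h$ be its right eigenvector. We claim that
\begin{equation}\label{all}
(\diag(c(t))-Q)h\ge\lambda^*h\qquad\text{for all }Q\in\mathcal Q(t).
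\end{equation}
This is the policy improvement argument of \cite{HM}. By convexity it suffices to consider vertices. If row $i$ of some vertex violates \eqref{all}, substitute it for row $i$ of $A^*$. The result is a vertex $A'$ with $A'h\le\lambda^*h$, strictly in coordinate $i$. Multiplying by the left eigenvector of $A'$ gives $\lambda_0(A')<\lambda^*$, a contradiction.

Multiplying \eqref{all} by left eigenvectors now shows that $\lambda^*=\lambda(t)$. In particular, $\lambda$ is continuous.

\emph{Step 2: monotonicity of the eigenvectors.} For large $t$, each vertex equals $\omega(t)\hat A(\chi(t))$, where all the matrices $\hat A$ have entries in one real closed Hardy field $\mathcal H$. (Real closed fields are used similarly for stochastic games in \cite{BK}.) Over $\mathcal H$, the characteristic polynomial of $\hat A$ splits into linear factors and quadratic factors with negative discriminant. Its real roots are therefore eventually given by finitely many elements of $\mathcal H$, and these are eventually ordered. Thus $\lambda_0(\hat A)\in\mathcal H$.

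The matrix $\hat A-\lambda_0(\hat A)$ is singular over $\mathcal H$, so it has nonzero left and right null vectors over $\mathcal H$. By simplicity, they are eventually proportional to the positive eigenvectors. Hence the ratios of the coordinates of each of these eigenvectors belong to $\mathcal H$.

Since $\chi$ is nondecreasing, there are $t_0>0$ and a single vertex $A^*=\diag(c)-Q^*$ with the following properties on $[t_0,\infty)$. We have $\lambda_0(A^*(t))=\lambda(t)$. For the right and left eigenvectors $h(t)$ and $\ell(t)$ of $A^*(t)$, all ratios $h_i/h_j$ and $\ell_i/\ell_j$ are monotone, and the order of the coordinates of $h$ does not change.

\emph{Step 3: proof of (i) and (ii).} By \eqref{lyap}, the first inequality in \eqref{frozen} holds for all $t$. By \eqref{all}, the second holds for $t\ge t_0$. By Step 2, $n_k\le1$ on $[s\vee t_0,\infty)$. For $s\le t\le t_0$, formula \eqref{ito} with $w=e^{\int_s^tm}\one$ gives
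\[
\E_{s,x,i}\rho_t\le e^{D(0,t_0)}e^{-\Gamma(s,t)}\rho(s,x).
\]
Proposition \ref{general} on $[s\vee t_0,\infty)$ now yields (i).

Under the assumptions of (ii), the eigenvalue equation gives
$\underline q_{ij}h_j\le(A^*_{ii}-\lambda)h_i\le Ch_i$ for $i\ne j$ and $t\ge t_0$.
Following paths of the limiting irreducible matrix, we see that all ratios $h_j/h_i$ are bounded. So (ii) follows from the first line of \eqref{gen}.

\emph{Step 4: proof of (iii).} Let $\Phi(s,t)$ be the nonnegative matrix defined by $\partial_t\Phi=-\Phi A^*(t)$ and $\Phi(s,s)=\mathrm{Id}$. Then $\partial_s\Phi=A^*(s)\Phi$, and by \eqref{ode}
\begin{equation}\label{Phi}
\E_{s,x,i}X_t^2=x^2(\Phi(s,t)\one)_i.
\end{equation}
The relation ``$\ell_i/\ell_j$ is nonincreasing on $[t_0,\infty)$'' is total and transitive. So there is a state $o$ such that, after the normalization $\ell_o\equiv1$, every $\ell_i$ is nonincreasing. For $s\in[t_0,t]$,
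\[
\d_s\Big(e^{-\Gamma(t_0,s)}\ell(s)\Phi(s,t)\one\Big)=e^{-\Gamma(t_0,s)}\,(\d\ell(s))\,\Phi(s,t)\one\le0.
\]
Hence $\ell(t_0)\Phi(t_0,t)\one\ge e^{-\Gamma(t_0,t)}\ell(t)\one\ge e^{-\Gamma(t_0,t)}$. By irreducibility and continuity, all entries of $\Phi(0,t_0)$ are positive. Each of its rows thus dominates a positive multiple of $\ell(t_0)$. This proves (iii) for $t\ge t_0$, and the interval $[0,t_0]$ only affects $C$.
\end{proof}

\begin{rem}
Let $Q$ be constant and irreducible with stationary law $\pi$. Let $c_i(t)=\theta_i\psi(t)$, where $\theta_i\in\R$ and $\psi>0$ is continuous and decreases to $0$. This family is regular, with $\chi=1/\psi$. Parts (ii) and (iii) give the bound $C\rho(0,x)e^{-\Gamma(0,t)}$ and show that it is optimal up to the constant. Perturbation of the simple eigenvalue $0$ of $Q$ gives
\[
\lambda(t)=\psi(t)\sum_i\pi_i\theta_i+O(\psi(t)^2).
\]
For $N=2$ we recover \eqref{LS}, together with the almost sure convergence in \cite[Theorem 2.4]{LS}. For the cycle $1\to2\to3\to1$ with unit rates and $(\theta_i)=(1,2,9)$, the order is $4$, while the constant in \cite[Proposition 2.5]{LS} is $3/2$. Finally, taking one $c_i$ to be a positive constant and the others zero, we recover \cite[Theorem 2.7]{LS}.
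\end{rem}

By a \emph{power sum} we mean a finite linear combination of real powers of $1+t$. Any finite family of power sums is regular. If a larger power of $1+D$ is allowed, the estimate becomes uniform in their coefficients and exponents.

\begin{prop}\label{uniform}
For all $N$ and $M$ there is an integer $n(N,M)$ with the following property. Assume \eqref{lyap}, with position-independent rates forming an irreducible matrix for every $t$. If all $c_i$ and $q_{ij}$, $i\ne j$, are power sums with at most $M$ terms, then
\[
\E_{s,x,i}|X_t|^p\le\rho(s,x)\,(1+D(s,t))^{n(N,M)}e^{1-\Gamma(s,t)},\qquad0\le s\le t.
\]
\end{prop}

\begin{proof}
Consider the pairs $(A,y)$ such that $A$ is irreducible with nonpositive off-diagonal entries and its positive right eigenvector has $r_k<y$. By the Tarski--Seidenberg theorem, this set is determined by the signs of finitely many polynomials which depend only on $N$. Fix $y$ and substitute $A=A(t)$. Each polynomial becomes a power sum whose number of terms is bounded in terms of $N$ and $M$. By Rolle's theorem, a nonzero power sum has fewer zeros than terms. This bounds each $n_k$, and Proposition \ref{general} applies.
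\end{proof}

We next identify the correction factor in the polynomial regime. We read it from the limit of a resolvent, a device familiar in metastability \cite{LMS}. We use the following theorem of Dmitriev and Dynkin \cite{DD}; see also \cite{Ke}. Every eigenvalue $z$ of a conservative $N\times N$ $Q$-matrix satisfies
\begin{equation}\label{sector}
\mathrm{Re}\,z\le0,\qquad|\mathrm{Im}\,z|\le\cot(\pi/N)\,|\mathrm{Re}\,z|.
\end{equation}

\begin{thm}\label{exact}
Assume \eqref{lyap}, with position-independent rates forming an irreducible matrix for every $t$. Suppose that all $c_i$ and $q_{ij}$ are power sums, and that for some $\beta\in\R$ we have $(1+t)c_i(t)+\beta\ge1$ for all $t$ and $i$. Then
\[
\E_{0,x,i}|X_t|^p\le\rho(0,x)u_i(t),\qquad u_i(t):=\E\Big[e^{-\int_0^tc_{\La_s}(s)\d s}\,\Big|\,\La_0=i\Big],
\]
with equality for \eqref{lin}, $\rho=x^2$ and $p=2$. The limit
\[
R_\infty=\lim_{t\to\infty}\big((1+t)A(t)+\beta\big)^{-1}
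\]
exists. If $R_\infty=0$, then $u_i$ decays faster than every power of $t$. Otherwise the spectral radius $\varrho$ of $R_\infty$ is a positive eigenvalue. Let $k$ be the size of its largest Jordan block, and let $\gamma=1/\varrho-\beta$. Then $\Gamma(0,t)=\gamma\log(1+t)+O(1)$, and there are constants $K_i\in(0,\infty)$ such that
\[
u_i(t)\sim K_i\,t^{-\gamma}(\log t)^{k-1},\qquad t\to\infty.
\]
\end{thm}

\begin{proof}
With $\Phi$ as in \eqref{Phi}, we have $u_i(t)=(\Phi(0,t)\one)_i$. The first assertion follows from \eqref{ito} with $w(s)=\Phi(s,t)\one$, $0\le s\le t$.

Adding $\beta/(1+t)$ to each $c_i$ multiplies $u_i$ by $(1+t)^{-\beta}$, so we may assume $\beta=0$. We use the time variable $\tau=\log(1+t)$, keeping the letters $\Phi$ and $u_i$. Put $H(\tau)=(1+t)A(t)$ and $R=H^{-1}$, so that $\partial_\tau\Phi=-\Phi H$. Matrices carry the maximum row sum norm.

\emph{Step 1: the limit matrix.} The matrix $H$ has nonpositive off-diagonal entries and row sums at least $1$. Hence, for $y\ge0$, the matrix $(H+y)^{-1}$ is nonnegative and has norm at most $1/(1+y)$. The entries of $R$ are bounded quotients of power sums. So $R_\infty$ exists, and for some $\delta>0$
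\begin{equation}\label{R}
\|R(\tau)-R_\infty\|+\|R'(\tau)\|\le Ce^{-\delta\tau}.
\end{equation}
The matrix $(\mathrm{Id}+yR)^{-1}=\mathrm{Id}-y(H+y)^{-1}$ has norm at most $2$. Therefore $(\mathrm{Id}+yR_\infty)^{-1}$ exists and is bounded in $y\ge0$. It follows that $R_\infty$ has no Jordan block of size greater than one at $0$.

The spectral radius of $R$ is its eigenvalue $1/((1+t)\lambda(t))$. If $R_\infty=0$, then $t\lambda(t)\to\infty$, and the claim follows from \eqref{upper} because $D\le\Gamma$. Otherwise $R_\infty$ is not nilpotent, so $\varrho>0$ is an eigenvalue and $\gamma=1/\varrho\ge1$. Eigenvalues are locally H\"older continuous of exponent $1/N$, so $(1+t)\lambda(t)=\gamma+O(e^{-\delta\tau/N})$. This gives the formula for $\Gamma$. By \eqref{upper} and \eqref{Phi}, it also gives
\begin{equation}\label{apriori}
\|\Phi(\tau_0,\tau)\|\le C(1+\tau-\tau_0)^{N-1}e^{-\gamma(\tau-\tau_0)},\qquad0\le\tau_0\le\tau.
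\end{equation}

Conjugation by $\diag(h(t))$ turns $(1+t)\lambda(t)-H$ into a conservative $Q$-matrix. If $z\ne0$ is an eigenvalue of $R_\infty$, then $1/z$ is a limit of eigenvalues of $H$. Passing to the limit in \eqref{sector}, we find
\begin{equation}\label{gap}
\mathrm{Re}(1/z)>\gamma\quad\text{unless }z=\varrho.
\end{equation}

\emph{Step 2: a reduced equation.} Let $P$ and $\Pi$ be the spectral projections of $R_\infty$ for its nonzero spectrum and for $\varrho$, respectively. By Step 1, $R_\infty(\mathrm{Id}-P)=0$. Let $Z$ be the inverse of $R_\infty$ on the range of $P$, extended by zero on the kernel of $P$. Fix $\tau_0$ and put $Y(\tau)=\Phi(\tau_0,\tau)R(\tau)$. Then
\begin{equation}\label{Y}
Y'=-\Phi+\Phi R'.
\end{equation}
Since $P=R_\infty Z$, we obtain
\[
(YP)'=-(YP)Z+E,\qquad Y(\mathrm{Id}-P)=\Phi(R-R_\infty)(\mathrm{Id}-P),
\]
where $E=\Phi R'P+\Phi(R-R_\infty)Z$. By \eqref{R} and \eqref{apriori},
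\[
\|E\|+\|Y(\mathrm{Id}-P)\|\le Ce^{-\delta\tau}(1+\tau-\tau_0)^{N-1}e^{-\gamma(\tau-\tau_0)},
\]
with $C$ independent of $\tau_0$. Variation of constants and \eqref{gap} give $Y(\mathrm{Id}-\Pi)=o(e^{-\gamma\tau})$. For the remaining part,
\[
Y(\tau)\Pi e^{(\tau-\tau_0)Z}=R(\tau_0)\Pi+\int_{\tau_0}^\tau E(y)\Pi e^{(y-\tau_0)Z}\d y\longrightarrow L(\tau_0)
\]
as $\tau\to\infty$, and the limit satisfies $\|L(\tau_0)-R_\infty\Pi\|\le Ce^{-\delta\tau_0}$.

The matrix $J=(\gamma-Z)\Pi$ satisfies $J^k=0$ and $R_\infty J^{k-1}\Pi\ne0$. Consequently
\[
e^{\gamma\tau}\tau^{1-k}Y(\tau)\longrightarrow W:=\frac{e^{\gamma\tau_0}}{(k-1)!}L(\tau_0)J^{k-1}\Pi,
\]
and $W\ne0$ once $\tau_0>0$ is fixed large enough. Since $Y\ge0$, we also have $W\ge0$.

\emph{Step 3: return to $u_i$.} Integrating \eqref{Y} gives
$\int_\tau^\infty\Phi(\tau_0,y)\d y=Y(\tau)+o(e^{-\gamma\tau})$.
All entries of $\Phi(0,\tau_0)$ are positive, so
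\[
U(\tau):=\int_\tau^\infty u_i(y)\d y\sim\kappa_i\tau^{k-1}e^{-\gamma\tau},\qquad\kappa_i=(\Phi(0,\tau_0)W\one)_i>0.
\]
The function $u_i$ is nonincreasing because all $c_j\ge0$. Thus, for $0<\eta<\tau$,
\[
\frac{U(\tau)-U(\tau+\eta)}{\eta}\le u_i(\tau)\le\frac{U(\tau-\eta)-U(\tau)}{\eta}.
\]
Divide by $\tau^{k-1}e^{-\gamma\tau}$, let $\tau\to\infty$, and then let $\eta\to0$. This proves the theorem with $K_i=\gamma\kappa_i$.
\end{proof}

We can now treat the examples, with $X_0\ne0$. In Example \ref{ex1}, $\det A(t)=q_{21}(t)+2/(1+t)$ and $\mathrm{tr}A(t)\to2$. Hence $\lambda(t)\sim q_{21}(t)/2+1/t$. For $0<\alpha<1$, Theorem \ref{main} gives
\[
\log\E X_t^2\sim-\frac{a\,t^{1-\alpha}}{2(1-\alpha)}.
\]
For $\alpha\ge1$, the eigenvalues of $R_\infty$ are $0$ and $\varrho$, so $k=1$. Theorem \ref{exact} gives $\E X_t^2\sim Kt^{-1-a/2}$ if $\alpha=1$, and $\E X_t^2\sim Kt^{-1}$ if $\alpha>1$.

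In Example \ref{ex2}, take $\beta=1$. For a fixed vector $f$, the solution $v$ of $((1+t)A(t)+1)v=f$ converges to $R_\infty f$. The second equation shows that $v_1-v_2\to0$. Add $(1+t)^{-1/2}$ times the second equation to the first, and keep the third. In the limit,
\[
v_1=v_2,\qquad3v_1-v_3=f_1,\qquad(\theta+1)v_3=f_3.
\]
So $R_\infty$ acts on its range as the inverse of $\left(\begin{smallmatrix}3&-1\\0&\theta+1\end{smallmatrix}\right)$. Therefore
\[
\E X_t^2\sim Kt^{-\min\{\theta,2\}}\quad(\theta\ne2),\qquad\E X_t^2\sim Kt^{-2}\log t\quad(\theta=2).
\]

\begin{rem}
The power $N-1$ in \eqref{upper} is optimal for every $N$. In \eqref{lin}, take $c_i=q_{i,i+1}=(1+t)^{-1}$ for $i<N$, $c_N=2(1+t)^{-1}$, $q_{N1}=(1+t)^{-2}$, and all other rates zero. Then $(1+t)A(t)$ converges to a matrix with a single Jordan block, of eigenvalue $2$. By Theorem \ref{exact},
\[
e^{-\Gamma(0,t)}\asymp t^{-2},\qquad D(0,t)\sim\log t,\qquad\E X_t^2\sim Kt^{-2}(\log t)^{N-1}.
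\]
In view of Theorem \ref{main}(ii), both sides of \eqref{two} are thus attained up to constants.
\end{rem}

\begin{rem}
Regularity cannot be replaced by the assumption that all coefficients are positive and decreasing. Let $N=2$, $\tau=\log(1+t)$ and
\[
q_{12}=\frac{(1-\delta\cos\tau)e^{-2\delta\sin\tau}}{1+t},\qquad
q_{21}=\frac{(1+\delta\cos\tau)e^{2\delta\sin\tau}}{1+t}.
\]
Put $c_1=2/(1+t)-q_{12}$ and $c_2=2/(1+t)-q_{21}$. For small $\delta>0$, these four functions are positive and decreasing. The vector $(e^{\delta\sin\tau},e^{-\delta\sin\tau})/(1+t)$ solves \eqref{ode}. So $\E X_t^2\ge1/(1+t)$ when $X_0=1$ and $\La_0$ is uniform. On the other hand,
\[
\lambda(t)=\frac{2-\sqrt{1-\delta^2\cos^2\tau}}{1+t}.
\]
Hence $\Gamma(0,t)/\log t$ has a limit greater than $1$, while $D(0,t)=O(\log t)$. Thus \eqref{upper} fails.
\end{rem}

We finish with stabilization by feedback. Li and Shao \cite{LS} proposed to apply a control only while an auxiliary two-state chain is in state $2$. With constant rates, the system must then be observed for a fixed fraction of the time. Time-dependent rates do much better when the instability is polynomial. Suppose that the uncontrolled coefficients satisfy
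\[
2\langle x,b(t,x)\rangle+\mathrm{tr}\big(\sigma\sigma^*(t,x)\big)\le\frac{a|x|^2}{1+t}
\]
for some $a>0$. For constants $g,q,\alpha>0$, consider
\[
\d X_t=\Big(b(t,X_t)-\frac g2X_t1_{\{\La_t=2\}}\Big)\d t+\sigma(t,X_t)\d B_t,\qquad q_{12}=\frac{\alpha}{1+t},\quad q_{21}=q,
\]
with $X_0=x$ and $\La_0=1$. Then \eqref{lyap} holds with $\rho=|x|^2$, $c_1=-a/(1+t)$ and $c_2=g+c_1$. One eigenvalue of $A(t)$ tends to $g+q$, and the other satisfies $t\lambda(t)\to\gamma:=\alpha g/(g+q)-a$. Theorem \ref{exact}, with $k=1$, gives
\[
\E|X_t|^2\le C|x|^2(1+t)^{-\gamma}.
\]
Any prescribed order $\gamma$ is reached by taking $\alpha$ large. The forward equation of the chain gives
\[
\E\int_0^t1_{\{\La_s=2\}}\d s\le\frac1q\int_0^tq_{12}(s)\d s=\frac\alpha q\log(1+t).
\]
The expected observation time up to $t$ is therefore logarithmic rather than linear in $t$.

\end{document}
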